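# The Modified Optimal Velocity Model: Conditions under which Local Stability is Global

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Modified Optimal Velocity Model (MOVM) describes a platoon of drivers who react with delays on a straight road. Kamath, Jagannathan and Raina found the critical delay at which its uniform flow loses local stability. We give conditions under which the same delay is the exact threshold for global asymptotic stability, with the threshold itself included. For the Bando optimal velocity function, this holds for every driver sensitivity when the equilibrium headway lies in an explicit band around the inflection point. At any other headway, it holds for all sufficiently low and all sufficiently high sensitivities. Away from the inflection point, no test based only on sector or slope bounds can reach this threshold. For general optimal velocity functions, the local bound evaluated at a strict upper bound on the secant slopes implies global stability. Finally, we determine the type of the Hopf bifurcation of a pair of vehicles in closed form. It is always supercritical for the Bando function. It can be subcritical for the Underwood and trigonometric functions, and then local stability does not imply global stability.

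## I. Introduction

A longitudinal controller must cope with large disturbances. When a vehicle leaves a platoon, or the leader changes its cruising speed, the headways move far outside the range in which a linearization is accurate. One would therefore like to know which reaction delays allow the platoon to recover from every disturbance.

Kamath, Jagannathan and Raina [1] studied small disturbances in the Modified Optimal Velocity Model (MOVM). Their main result is an explicit critical delay $\tau_{cr}$, which depends on the sensitivity of the drivers and on the slope of the Optimal Velocity Function (OVF) at equilibrium. The uniform flow is locally stable when all delays are below $\tau_{cr}$, and a Hopf bifurcation occurs at $\tau_{cr}$. In this paper, we ask when this bound also governs the full non-linear dynamics.

### A. Related work

The optimal velocity model and its delayed version are due to Bando *et al.* [2], [3]. On a ring road, its Hopf bifurcations were analyzed in [4], [5], and they can be subcritical. For the straight road, [1] outlines a normal form computation and gives numerical bifurcation diagrams, but does not determine the sign of the resulting coefficient.

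Gong and Keimer [6] proved well-posedness of the related Bando follow-the-leader model and of a delayed version. Cao, Gong and Keimer [7] proved global convergence for that model without delay. Berezansky, Braverman and Idels [8] gave sufficient conditions for global stability of second-order delay equations. We know of no earlier result that locates the global stability threshold of the MOVM.

Our starting point is Popov's method for delay equations [9], used in the manner of integral quadratic constraints [10]. The closest result of this kind is that of Zhang *et al.* [11]. They show that certain plants in series with a delay are absolutely stable up to the linear bound. In the MOVM the delay also occurs in the damping loop. More importantly, absolute stability tests, including that of Zames and Falb [12], are limited by the largest secant slope of the non-linearity. This exceeds the slope at equilibrium whenever the OVF has non-zero curvature there.

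The same obstacle appears in Wright's conjecture for the delayed logistic equation [13], whose computer-assisted proof was completed in [14]. See [15] for its extension to other non-linearities. Those works concern first-order equations, and we do not use them.

### B. Our contributions

The stability results hold for any number of vehicles, with equal or unequal delays.

1. For any OVF, the uniform flow is globally stable if the bound of [1] holds at a slope larger than every secant slope through the equilibrium (Theorem 1).
2. Suppose that the OVF is $C^2$ and that its slope, as a function of velocity, lies below a concave parabola that touches it at the equilibrium. Then $\tau_{cr}$ is the exact global threshold for sufficiently low and sufficiently high sensitivities (Theorems 2 and 3). The Bando OVF has this property at every equilibrium.
3. If the parabola also satisfies an explicit bound on its asymmetry, then $\tau_{cr}$ is the exact global threshold for every sensitivity (Theorem 4). The main step is to cancel the cubic term caused by the asymmetry against its own shift by half the Hopf period.
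4. For smooth OVFs, we compute the direction of the Hopf bifurcation of a pair of vehicles (Theorem 5). It shows that some concavity assumption is needed in item 2.

Section II describes the model, and Section III reduces the problem to one scalar equation. Sections IV, V and VI treat low, high and arbitrary sensitivities. Section VII analyzes the Hopf bifurcation, and Section VIII concludes.

## II. Models

### A. The setting

A leader is followed by $N\ge1$ vehicles. Vehicle $i$ has headway $y_i$, relative velocity $v_i$, reaction delay $\tau_i>0$ and sensitivity $a>0$. As in [1], the leader reaches a constant velocity $\dot x_0$ in finite time, and we consider the subsequent motion.

Throughout, the OVF is a bounded, non-decreasing $C^1$ function $V:\mathbb R\to\mathbb R$. The equilibrium headway $y^*$ satisfies
$$V(y^*)=\dot x_0,\qquad \tilde d:=V'(y^*)>0 .$$
We define $V$ on the whole line so that arbitrary initial data are allowed. Our results concern convergence, and do not assert that collisions are avoided.

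### B. The MOVM and its local stability

Put $u_i=y_i-y^*$ and $f(u)=V(y^*+u)-V(y^*)$. The MOVM is
$$\dot u_i=v_i,\qquad \dot v_i(t)=a\big(f(u_{i-1}(t-\tau_{i-1}))-f(u_i(t-\tau_i))-v_i(t-\tau_i)\big),\tag{1}$$
where the first term is absent for $i=1$. The uniform flow is the zero solution. It is Globally Asymptotically Stable (GAS) if it is Lyapunov stable and attracts every solution with continuous initial data.

For a slope $k>0$, let
$$\tau_{cr}(k)=\frac1\chi\tan^{-1}\frac\chi k,\qquad \chi^2=\frac{a\big(a+\sqrt{a^2+4k^2}\big)}2 .$$
By [1, Section V], the uniform flow is locally exponentially stable if all $\tau_i<\tau_{cr}(\tilde d)$. It is unstable if some $\tau_i>\tau_{cr}(\tilde d)$. At $\tau_{cr}(\tilde d)$, the simple characteristic roots $\pm j\chi$ of the vehicle concerned cross the imaginary axis transversally from left to right. Here $j=\sqrt{-1}$.

Setting $\theta=\chi\tau$, we see that $\tau=\tau_{cr}(k)$ if and only if
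$$a\tau=\theta\sin\theta,\qquad k\tau=\theta\cot\theta\qquad\text{for some }\theta\in(0,\pi/2).\tag{2}$$
In that case $a/k=\sin^2\theta/\cos\theta$. Hence $\tau_{cr}$ is a decreasing bijection from $(0,\infty)$ onto $(0,\pi/(2a))$.

We say that **the local bound is exact** if, for every $N$ and all positive delays,
$$\text{the uniform flow is GAS}\iff \tau_i\le\tau_{cr}(\tilde d)\ \text{ for all } i .$$
By the result just quoted, only the implication from right to left needs proof.

### C. Optimal velocity functions

Our concavity assumption is that, for some $b\in\mathbb R$ and $\gamma>0$,
$$f'(u)\le\tilde d+bf(u)-\gamma f(u)^2\qquad\text{for all }u\in\mathbb R.\tag{P}$$
The Bando OVF is $V(y)=V_0\big(\tanh\frac{y-y_m}{\tilde y}+\tanh\frac{y_m}{\tilde y}\big)$. It satisfies (P) with equality at every equilibrium. With $T=\tanh\frac{y^*-y_m}{\tilde y}$, the constants are
$$\tilde d=\frac{V_0(1-T^2)}{\tilde y},\qquad b=-\frac{2T}{\tilde y},\qquad\gamma=\frac1{V_0\tilde y}.\tag{3}$$
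The trigonometric OVF has $\tan^{-1}$ in place of $\tanh$. The Underwood OVF is $V_0e^{-2y_m/y}$, extended by zero to $y\le0$.

## III. Reduction to a Pair of Vehicles

In this section, we reduce global stability to a property of the equation
$$\ddot u(t)+a\dot u(t-\tau)+af(u(t-\tau))=0,\qquad 0<a\tau<\pi/2,\tag{4}$$
and then derive a first stability condition. By a *bounded entire solution* we mean a solution on $\mathbb R$ with $u$ and $\dot u$ bounded.

### A. Bounded entire solutions

Suppose that, for each $i$, we have $a\tau_i<\pi/2$ and zero is the only bounded entire solution of (4) with $\tau=\tau_i$. We claim that the uniform flow is GAS.

We prove attraction by induction on $i$, so assume that $u_{i-1}\to0$. The equation $\dot v=-av(t-\tau_i)$ is exponentially stable [16], and $f$ is bounded. Hence $v_i$ is bounded. The function $\zeta(t)=v_i(t+\tau_i)+au_i(t)$ satisfies $\dot\zeta=-af(u_i)+o(1)$. For large $t$, therefore, $|\zeta|$ decreases whenever it is large, and so $u_i$ is bounded.

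By the Arzelà–Ascoli theorem, any sequence of translates $u_i(t_n+\cdot)$ with $t_n\to\infty$ has a subsequence that converges locally in $C^1$. The limit is a bounded entire solution of (4), so it is zero. Thus $(u_i,v_i)\to0$.

If Lyapunov stability failed, there would be solutions with initial data tending to zero whose norm first reaches a fixed positive value at times $t_n\to\infty$. A limit of their translates is a non-zero bounded solution of (1) on $(-\infty,0]$. Its forward continuation is bounded by the argument above. Its first component must then vanish, hence its second, and so on. This contradiction proves the claim.

### B. Comparing time integrals

Fix $\tau$, and define $\theta$ and $k$ by (2). Thus $k$ is the slope for which $\tau$ is critical. Write
$$s=\sin\theta,\qquad c=\cos\theta,\qquad\delta=1-\tilde d/k .$$
The condition $\tau\le\tau_{cr}(\tilde d)$ is equivalent to $\delta\ge0$.

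In the derivations of Sections III–VI, we measure time in units of $\tau$. This replaces $a,f,k,\gamma$ by $a\tau,\tau f,\tau k,\gamma/\tau$, and leaves $f/k$, $b$, $\gamma k$ and $\delta$ unchanged. Now $\tau=1$, $a=\theta s$ and $k=\theta c/s$, and (P) reads
$$f'\le k(1-\delta)+bf-\gamma f^2 .\tag{5}$$
The theorems are stated in the original units.

Let $u$ be a bounded entire solution. Put $p=\dot u$, $q(t)=p(t+1)$ and $w=f(u)$, so that
$$\dot q=-a(p+w).\tag{6}$$
We also use
$$H=\dot w-kp=(f'(u)-k)p,\qquad X=q+\frac akw,\qquad R=X-cp .$$

Call a continuous function of $t$ *admissible* if it is bounded, and tends to zero at $\pm\infty$ in case $u$ does. By (6) and interpolation, $p$, $\dot p$, $\ddot p$ and $w$ are admissible.

Write $g\preceq h$ if $\limsup_{t\to\infty}\int_{-t}^t(g-h)$ is less than $+\infty$, and is at most zero in case $u(\pm\infty)=0$. Write $g\sim h$ if $g\preceq h$ and $h\preceq g$. These relations can be added and chained, and $g\le h$ implies $g\preceq h$. We use four further rules.

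**(R1)** If $g$ is admissible, then every time shift of $g$ is $\sim g$. By dominated convergence, so is any average of shifts against an exponentially decaying probability density. If $g$ is also $C^1$, then $\dot g\sim0$.

**(R2)** If $g^2\preceq\alpha_1^2Y$ and $h^2\preceq\alpha_2^2Y$ with constants $\alpha_1,\alpha_2>0$, then $|gh|\preceq\alpha_1\alpha_2Y$. This follows from the arithmetic–geometric mean inequality.

**(R3)** A finite real linear combination of shifts of $p,\dot p,\ddot p$ has a Fourier multiplier. Assign to the product of two such combinations, with multipliers $m_1$ and $m_2$, the *symbol* $\operatorname{Re}(m_1\overline{m_2})$, and extend this linearly. A quadratic expression with non-negative symbol is $\succeq0$. To see this, apply Plancherel's theorem to $p$ times a smooth cutoff of $[-t,t]$ with edges of fixed shape. The error is bounded by integrals of admissible functions over intervals of fixed length around $\pm t$. We write $[M]$ for any quadratic expression with symbol $M$. It is unique up to $\sim$.

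**(R4)** If $\Omega$ is continuous and positive away from $0$, and $\Omega(u)\preceq0$, then $u\equiv0$. Indeed, $\Omega(u)$ is integrable and $u$ is bounded and Lipschitz, so $u(\pm\infty)=0$. It follows that $\int\Omega(u)\le0$.

For $g\in C^1$, differentiate $g(u)q$ and note that $g(u)p$ and $g'(u)wp$ are derivatives. Then (R1) gives
$$a\,g(u)w\sim g'(u)pq\sim g'(u)pX.\tag{7}$$

### C. A sector condition

Let $\Delta(\lambda)=\lambda^2e^\lambda+a\lambda+ak$. The multipliers of $aw$, $kR$ and $aH$ are, respectively,
$$-(a+j\omega e^{j\omega}),\qquad (k-j\omega)e^{j\omega}-\theta/s,\qquad-\Delta(j\omega).$$
Thus $awp$, $a^2w^2$ and $k^2R^2$ have the symbols
$$S=\omega\sin\omega-a,\qquad D=\omega^2-a^2-2aS,\qquad E=\omega^2-\theta^2-\frac{2\theta}s\big(k(\cos\omega-c)+S\big).$$
All symbols are even, so we take $\omega\ge0$. Define
$$B=\omega^2-\theta^2-\frac{2\theta}{s+\theta c}S,\qquad M_0=\Big(1-\frac{s^2}2\Big)B+\frac{s^2}2E .$$

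We have $B\ge0$. Indeed, $\varphi(x)=\sqrt x\sin\sqrt x$ is concave on $[0,\pi^2]$, because $\varphi'(\omega^2)=\frac12(\omega^{-1}\sin\omega+\cos\omega)$ decreases there. For $\omega\le\pi$, the inequality $B\ge0$ says that $\varphi$ lies below its tangent at $\theta^2$. For $\pi\le\omega\le2\pi$ we have $S<0$. For $\omega\ge2\pi$ we have $B\ge\omega^2-\pi^2/4-\pi\omega>0$.

Since $wp$ is a derivative, $[S]\sim0$. By (7), $auw\sim pq$. Moreover, $D-ak\cos\omega$ differs from $M_0$ by a constant multiple of $S$. Therefore
$$a^2w(w-ku)\sim[M_0]\succeq0.\tag{8}$$
If $f(u)/u<k$ for all $u\ne0$, then (R4) applies with $\Omega(u)=f(u)(ku-f(u))$. Together with Section III-A, this proves the following result.

**Theorem 1.** *Suppose that $f(u)/u<K$ for all $u\ne0$, and that $\tau_i\le\tau_{cr}(K)$ for all $i$. Then the uniform flow is GAS.*

In particular, suppose that $V'$ attains its maximum $K$ at a single point. Then the uniform flow is GAS at every equilibrium with $V'(y^*)>0$ if and only if all $\tau_i\le\tau_{cr}(K)$.

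For later use, we record that
$$|\Delta(j\omega)|\ge c\,|\omega^2-\theta^2|\ge c\sqrt E .\tag{9}$$
With $\xi=\omega^2/\theta^2$, the triangle inequality gives $|\Delta(j\omega)|\ge\theta^2\big|\xi-\sqrt{c^2+s^2\xi}\big|$. The function inside the modulus is convex, equals $-c$ at $0$, and vanishes at $1$. This gives the first inequality. The second follows from
$$(k-j\omega)e^{j\omega}-\frac\theta s=\frac{\omega^2-\theta^2}{s}\int_0^1\sin(\theta t)\,e^{j\omega t}\,dt .$$

## IV. The Low-Sensitivity Regime

In this section and the next, we fix $V\in C^2$ and $y^*$ satisfying (P), and assume $\tau\le\tau_{cr}(\tilde d)$. By (P), $V'$ is bounded. If $k>\sup V'$ in the original units, then Section III-C already gives $u\equiv0$.

We may therefore assume $\tilde d\le k\le\sup V'$ in the original units. Then $f/k$ ranges over a compact family of multiples of one function. Since $a/k=s^2/c$, low sensitivity forces $\theta\to0$ and high sensitivity forces $\theta\to\pi/2$, uniformly in $\tau$. The letter $C$ and the $O(\cdot)$ terms denote constants that depend only on $V$ and $y^*$.

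Let $\theta$ be small, so that in the rescaled units $a$ is small and $k$ is near $1$. Put $\Phi(u)=\int_0^uf$.

*Step 1: A uniform bound.* We have $|w|\le C$, so (6) gives $|q-p|\le a(\sup|p|+C)$. Writing (6) as $\dot q=-aq+a(q-p-w)$ gives $\sup|q|\le\sup|q-p|+C$. Hence $|p|\le C$ and $|q-p|\le Ca$.

The function $\mathcal E=\frac12q^2+\frac12(q+au)^2+2a\Phi(u)$ satisfies
$$\dot{\mathcal E}=-apq-a^2uw+2aw(p-q)\le-aq^2-a^2uw+Ca^2 .$$
Thus $\dot{\mathcal E}\le-a^2$ unless $q^2\le Ca$ and $|u|\le C$, in which case $\mathcal E\le Ca$. As $\mathcal E$ is bounded on $\mathbb R$, it follows that $\mathcal E\le Ca$ at all times. Hence $\Phi(u)\le C$, and so $|u|\le C$.

*Step 2: Integral bounds.* Let $Y=\delta u^2+u^4$. By (R1) and (6),
$$p^2\sim-u\dot p\preceq Ca(u^2+p^2),\qquad p^4\sim-3up^2\dot p\preceq\tfrac12p^4+Ca^2(u^4+p^4).$$
For small $a$, this yields $p^2\preceq Cau^2$ and $p^4\preceq Ca^2u^4$. Since $|H|\le C(\delta+|u|)|p|$, we obtain
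$$X^4\preceq Ca^2Y,\qquad w^2X^2\preceq CaY,\qquad H^2\preceq CaY,\qquad R^2\preceq Ca^2H^2\preceq Ca^3Y .$$
The last estimate uses (9) and (R3).

*Step 3: The cubic term.* We have $\dot X=-aw+aH/k$ and $X^2\dot X\sim0$. Hence $wX^2\sim HX^2/k$. By (7),
$$ac\,w\Phi(u)\sim c\,wpX=wX^2-wXR\sim HX^2/k-wXR .$$
Step 2 and (R2) now give $\pm w\Phi(u)\preceq C\sqrt a\,Y$.

On the other hand, integrating (5) gives
$$w(w-ku)\le-k\delta uw+bw\Phi(u)-\gamma w\int_0^uf^2\le bw\Phi(u)-Y/C .$$
With (8), we conclude that $Y\preceq C\sqrt a\,Y$. For small $a$ this means $Y\preceq0$, and (R4) gives $u\equiv0$.

**Theorem 2.** *Let $V\in C^2$ satisfy (P) at $y^*$. There is an $a_->0$, depending only on $V$ and $y^*$, such that the local bound is exact for all $0<a\le a_-$.*

## V. The High-Sensitivity Regime

We keep the assumptions of Section IV, but now let $\theta$ be near $\pi/2$. In the rescaled units, $a$ is near $\pi/2$, and $k$ is small and comparable to $\pi/2-a$. Put $\hat f=f/k$ and $F(u)=\hat f(u)-u$. We use the classical method of averaging, with errors small enough to remain negligible near the equilibrium.

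*Step 1: Modal coordinates.* As $a\uparrow\pi/2$, one simple pair of zeros of $\lambda e^\lambda+a$ approaches the imaginary axis transversally, and the other zeros stay away from it. The fundamental solution of $\dot p=-ap(t-1)$ therefore has $L^1$ norm at most $C/k$. Since $|w|\le Ck$, we get $|p|\le C$.

The bounded function $\zeta=q+au$ satisfies $\dot\zeta=-aw$, and $w$ has the sign of $\zeta$ when $|\zeta|>\sup|q|$. Following $\zeta$ backward in time shows that $|\zeta|\le\sup|q|$. Hence $|u|\le C$.

Equation (4) reads $\Delta(d/dt)u=-akF(u)$. For $\theta$ near $\pi/2$, the function $\Delta$ has simple zeros at $\pm j\theta$ and at $\lambda_0=-k+O(k^2)$. Its other zeros lie to the left of a fixed line $\operatorname{Re}\lambda=-\sigma<0$, on which $|\Delta|\ge(1+|\lambda|^2)/C$. Shifting the Laplace inversion contour to this line writes the fundamental solution as three residues plus $O(e^{-\sigma t})$. The variation-of-constants formula [16] then gives
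$$u=\operatorname{Re}z+m+r,\qquad |r(t)|\le Ck\int_0^\infty e^{-\sigma t'}|F(u(t-t'))|\,dt',$$
$$\dot z=j\theta z+k\nu F(u),\qquad \dot m=\lambda_0m-\frac{ak}{\Delta'(\lambda_0)}F(u).$$
Here $\nu=-2a/\Delta'(j\theta)$ tends to $2/(1+j\pi/2)$, so $\operatorname{Re}\nu\ge1/C$. The function $m$ is the bounded solution of its equation, and
$$\dot m=-k(m+F(u))+O(k^2)(|m|+|F(u)|).$$

The functions $r$, $m$ and $\operatorname{Re}z$ are admissible and bounded by $C$. Integrating the equation for $z$ over a quarter period shows the same for $z$.

Put $A=|z|$ and $Y=\delta A^2+A^4+m^2$. Then $F(u)^2+u^4\le C(Y+r^2)$, while (R1) gives $r^2\preceq Ck^2F(u)^2$. For small $k$, it follows that
$$r^2\preceq Ck^2Y,\qquad F(u)^2+u^4\preceq CY.\tag{10}$$

*Step 2: The gain of a biased sinusoid.* Fix $m$ and $A$, and let $\langle\cdot\rangle$ denote the mean over $\phi\in[0,2\pi]$. Evaluate $\hat f$ and $\hat f'$ at $m+A\cos\phi$, and set
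$$g_0=\langle\hat f\rangle,\qquad n=2\langle\hat f'\sin^2\phi\rangle .$$
Integration by parts gives $nA=2\langle\hat f\cos\phi\rangle$. We claim that
$$n-1-bg_0\le-\delta-\gamma k\Big(g_0^2+\frac{n^2A^2}{8\pi^2}\Big).\tag{11}$$

If $nA=0$, this is (5) at $m$. Otherwise, let $\psi$ be the zero-mean primitive in $\phi$ of $\hat f-g_0$. Integration by parts and the Cauchy–Schwarz inequality with weight $\hat f'\ge0$ give
$$\langle\psi'^2\rangle^2=A^2\langle\hat f'\psi\sin\phi\rangle^2\le\tfrac12nA^2\langle\hat f'\psi^2\rangle .$$
By Parseval's identity, $\langle\psi'^2\rangle\ge\langle\psi^2\rangle\ge\frac12n^2A^2$. Using also (5) and $\langle\psi'\psi^2\rangle=0$, we get
$$n\langle\psi^2\rangle\le\langle\hat f'\psi^2\rangle\le(1-\delta+bg_0-\gamma kg_0^2)\langle\psi^2\rangle-\gamma k\langle\psi^2\psi'^2\rangle .$$
Since $\psi$ has a zero, $\max\psi^2\le2\pi\langle\psi^2\psi'^2\rangle^{1/2}$. This proves (11).

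The continuous function $g_0^2+n^2A^2$ vanishes only at $m=A=0$, and $n\ge1/C$ near that point. On the bounded set of Step 1, the right side of (11) is thus at most $-\delta-A^2/C$.

*Step 3: A Lyapunov function.* Let $\ell=b\operatorname{Re}\nu$ and $\mathcal V=A^2e^{\ell m}+\varepsilon m^2$. With $F_0=F(m+\operatorname{Re}z)$, define
$$G(z,m)=e^{\ell m}\big(2\operatorname{Re}(\bar z\nu)F_0-\ell A^2(m+F_0)\big)-2\varepsilon m(m+F_0).$$
Its mean over $\arg z$ is
$$\bar G=e^{\ell m}A^2(n-1-bg_0)\operatorname{Re}\nu-2\varepsilon mg_0 .$$
As $g_0=\hat f(m)+O(A^2)$, we have $-mg_0\le-m^2/C+CA^4$. By Step 2, a small fixed $\varepsilon>0$ gives $\bar G\le-Y/C$.

The function
$$\Psi(z,m)=\frac1{2\pi\theta}\int_0^{2\pi}\phi\,(G-\bar G)(ze^{j\phi},m)\,d\phi$$
has derivative $G-\bar G$ along the rotation $\dot z=j\theta z$. The bound $|F'(u)|\le C(\delta+|u|)$ gives $|\nabla G|+|\nabla\Psi|\le C\sqrt Y$. It also gives
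$$(A+|m|)\,|F(u)-F_0|\le C(\sqrt Y+|r|)|r| .$$
Consequently,
$$\frac d{dt}(\mathcal V-k\Psi)\le-\frac kCY+Ck(\sqrt Y+|r|)|r|+Ck^2\sqrt Y\,(|m|+|F(u)|).$$
By (R1), (R2) and (10), we obtain $Y\preceq CkY$. For small $k$, this gives $u^4\preceq CY\preceq0$, and hence $u\equiv0$.

**Theorem 3.** *Let $V\in C^2$ satisfy (P) at $y^*$. There is an $a_+<\infty$, depending only on $V$ and $y^*$, such that the local bound is exact for all $a\ge a_+$.*

## VI. The Arbitrary-Sensitivity Regime

No small parameter is available in this regime. We instead compare $w$ with its shift by half the Hopf period. Put
$$w_+(t)=w(t+\pi/\theta),\qquad \bar w=\tfrac12(w+w_+).$$
The symbol of $a^2\bar w^2$ is $D\cos^2\frac{\pi\omega}{2\theta}$. Besides $M_0$, we need
$$M_1=\Big(1-\frac{s^2}2\Big)B+\frac{c^2}{2\theta^2}|\Delta(j\omega)|^2 .$$

### A. A frequency inequality

Let $M=M_1$ if $\theta\le0.9$, and $M=M_0$ otherwise. We show that
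$$M\ge\frac9{32}\,D\cos^2\frac{\pi\omega}{2\theta}\qquad\text{for all }\omega.\tag{12}$$
By continuity, we may assume $\xi=\omega^2/\theta^2\ne1$. Set
$$h=1+\frac{2\xi}9,\qquad\rho=\frac{\max\{0,\,1+(c/a-1)\xi\}}{h^2},\qquad\tilde B=\frac B{\theta^2(1-\xi)^2},$$
$$\eta=\frac9{32}ac,\qquad\beta=1-\frac{25}{32}s^2-\eta .$$
Since $ac=\frac12\theta\sin2\theta\le0.455$, we have $\eta\le0.128$ and $\beta>0$.

For $\xi\le9$, the product formula for the cosine gives
$$\big|\cos(\tfrac\pi2\sqrt\xi)\big|\le|1-\xi|\,e^{-(\pi^2/8-1)\xi}\le|1-\xi|/h .$$
For $\xi\ge9$, the bound $|1-\xi|/h$ still holds because it exceeds $1$. Eliminating $S$ between $B$ and $D$ gives
$$D=(s^2+ac)B+\theta^2c\,\big(a+(c-a)\xi\big).$$
In view of (9), inequality (12) therefore follows from
$$\beta\tilde B+\Lambda\ge\eta\rho,\qquad\text{where}\quad\Lambda=\begin{cases}c^4/2,&\theta\le0.9,\\[2pt] \dfrac{s^2E}{2\theta^2(1-\xi)^2},&\theta>0.9.\end{cases}\tag{13}$$

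We also need a lower bound for $\tilde B$. The alternating series for $\varphi(x)=\sqrt x\sin\sqrt x$ gives $-\varphi''(x)\ge\frac13-\frac x{20}$ on $[0,20]$. Taylor's formula at $\theta^2$, with integral remainder, yields
$$\tilde B\ge B_0\Big(1-\frac{\theta^2\xi}{20-2\theta^2}\Big),\qquad B_0=\frac{\theta^2(10-\theta^2)}{30(s/\theta+c)}.\tag{14}$$
For $\omega^2>20$, this holds because $B\ge0$. The function $B_0$ increases with $\theta$. At $\theta=0.8,\ 0.9,\ 0.95,\ 1$, it exceeds $0.125,\ 0.166,\ 0.190,\ 0.217$, respectively.

We verify (13) on four intervals.

**(1) Let $\theta\le0.8$.** From $h^2\ge1+4\xi/9$ and $h^2\ge8\xi/9$, we get
$$a\rho\le\max\{a,\ (9c-5a)/8\}.$$
Both entries are at most $16c^3/9$. For the first, $a<0.58$ and $16c^3/9>0.6$. For the second, use $a\ge1-c^2$ and the fact that $128c^3-45c^2-81c+45$ is positive at $c=0.69$ and increases beyond it. Hence $\eta\rho\le c^4/2$.

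**(2) Let $0.8\le\theta\le0.9$.** Here $c/a\le11/9$, so $\rho\le1/h$. By monotonicity,
$$\Lambda\ge0.0746,\qquad\eta\le0.1233,\qquad\beta\ge0.397 .$$
If $\xi\ge9$, then $\eta\rho\le\eta/3\le\Lambda$. If $\xi\le9$, then (14) gives $\tilde B\ge B_0(1-\xi/18)\ge B_0/h$. Thus
$$\beta\tilde B+\Lambda\ge(0.397\cdot0.125+0.0746)/h\ge\eta\rho .$$

**(3) Let $0.9<\theta\le1$.** Here $1-c/a>1/18$, so (14) gives $\tilde B\ge B_0\rho$. We have $\beta\ge0.355$ on $[0.9,0.95]$ and $\beta\ge0.318$ on $[0.95,1]$. Hence $\beta\tilde B\ge0.058\rho$.

The triangle inequality gives $\sqrt E\ge\frac\theta s\big|\sqrt{c^2+s^2\xi}-1\big|$. Bounding the concave function $(1+\sqrt{c^2+s^2\xi})^2$ by its tangent at $0$, we get
$$\Lambda\ge\frac{s^4}{2\big(1+\sqrt{c^2+s^2\xi}\big)^2}\ge\frac{(1-c)^2}{2\big(1+(1/c-1)\xi\big)} .$$
The function $1/c+c/a=\sec\theta+\theta^{-1}\cot\theta$ is convex, and is below $2.5$ at both ends of the interval. Therefore
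$$\big(1+(1/c-1)\xi\big)\rho\le(1+\xi/2)/h^2\le1.02 .$$
As $(1-c)^2/2\ge0.0715$, we obtain $\Lambda\ge0.07\rho$. Thus $\beta\tilde B+\Lambda\ge0.128\rho$.

**(4) Let $\theta\ge1$.** Here $1-c/a>0.35$ and $\theta^2/(20-2\theta^2)<0.17$, so again $\tilde B\ge B_0\rho$. We may assume $\rho>0$, which forces $\xi<3$ and hence $\omega<\pi$. Now
$$E-B=-\frac{2\theta k}s\Big(\cos\omega-c+\frac S{1+k}\Big).$$
The bracket vanishes at $\omega=\theta$, and its derivative is $(\omega\cot\omega-\theta\cot\theta)\sin\omega/(1+k)$. It is therefore non-positive on $[0,\pi]$, and $E\ge B$ there. Hence
$$\beta\tilde B+\Lambda\ge\big(1-\tfrac9{32}-0.128\big)\tilde B\ge0.59\cdot0.217\,\rho\ge\eta\rho .$$

This completes the proof of (12).

### B. Global stability

Assume (P) with $6b^2<\gamma\tilde d$, and let $\tau\le\tau_{cr}(\tilde d)$. Then $6b^2<\gamma k$. By (5), $0\le f'\le25k/24$, and so $|f'-k|\le k$.

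Let $\epsilon=c^2$ if $\theta\le0.9$, and $\epsilon=0$ otherwise. Define $g$ by
$$g(0)=0,\qquad g'=(f'-k)+\frac\epsilon k(f'-k)^2 .$$
By (7) and (8),
$$a^2wg(u)\sim[M_0]+\frac{a\epsilon}k(f'(u)-k)HX .$$
Pointwise, we have
$$(f'(u)-k)HX=cH^2+(f'(u)-k)HR\ge\frac c2H^2-\frac{k^2}{2c}R^2 .$$
When $\epsilon=c^2$, we have $a\epsilon/k=s^2c$. The term in $R^2$ then cancels the term $\frac12s^2E$ in $M_0$, and the remaining symbol is $M_1$. For both values of $\epsilon$, we thus have $a^2wg(u)\succeq[M]$. By (12),
$$wg(u)\succeq\tfrac9{32}\bar w^2.\tag{15}$$

Next, we bound $wg(u)$ from above. Since $\epsilon\le1$,
$$kg'\le f'(f'-k)\le f'(bf-\gamma f^2).$$
Integrating from $0$ to $u$ and multiplying by $w$, which has the sign of $u$, gives
$$wg(u)\le\frac b{2k}w^3-\frac\gamma{3k}w^4.\tag{16}$$

Let $W=w^2-ww_++w_+^2$. By (R1),
$$w^3\sim\tfrac12(w^3+w_+^3)=\bar wW,\qquad W^2\le\tfrac92(w^4+w_+^4)\sim9w^4 .$$
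It follows that
$$\frac b{2k}w^3\preceq\frac9{32}\bar w^2+\frac{2b^2}{9k^2}W^2\preceq\frac9{32}\bar w^2+\frac{2b^2}{k^2}w^4 .$$
Combining this with (15) and (16) leaves $(\gamma k-6b^2)w^4\preceq0$. By (R4), $u\equiv0$. In view of Section III-A and (3), we have proved the following result.

**Theorem 4.** *Suppose that (P) holds with $6b^2<\gamma\tilde d$. Then, for every $a>0$ and every $N$, the uniform flow of the MOVM is GAS if and only if $\tau_i\le\tau_{cr}(\tilde d)$ for all $i$. For the Bando OVF, the hypothesis holds whenever*
$$\Big|\tanh\frac{y^*-y_m}{\tilde y}\Big|<\frac15 ,$$
*and in particular whenever $|y^*-y_m|\le\tilde y/5$.*

### C. Discussion

1. If $V''(y^*)\ne0$, some secant slope through the equilibrium exceeds $\tilde d$. For delays near $\tau_{cr}(\tilde d)$, every sector containing $f$ then contains a destabilizing linear feedback. So Theorems 2–4 cannot follow from a criterion that uses only sector or slope bounds.
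2. The bifurcation diagrams for the Bando OVF in [1, Section VIII] use $y_m=2$, $\tilde y=5$ and $y^*=1,2,3$. Theorem 4 covers all three equilibria.
3. Suppose that $V$ is $C^3$ near a point $y_0$ with $V'''(y_0)<0$, and that the supremum of $V'$ outside each neighborhood of $y_0$ is less than $V'(y_0)$. Then Theorem 4 applies to all $y^*$ near $y_0$. Indeed, $V'$ is a uniformly concave function of $V$ near $y_0$, and $b=V''(y^*)/\tilde d\to0$ as $y^*\to y_0$. Away from $y_0$, the gap in $V'$ absorbs $|bf|+\gamma f^2$ for a small fixed $\gamma$. This covers the Underwood and trigonometric OVFs near their inflection points.

## VII. Hopf Bifurcation Analysis

We now let $V$ be smooth near $y^*$, drop assumption (P), and study (4) in the original units. Let $\theta$, $s$, $c$ and $\chi$ correspond to the slope $\tilde d$, and write $\tau_{cr}=\tau_{cr}(\tilde d)$. Derivatives of $V$ are evaluated at $y^*$.

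At $\tau_{cr}$, one simple pair of roots crosses the imaginary axis from left to right, and all other roots have negative real part. The Hopf theorem [16], [17] gives a branch of periodic solutions. If $A$ is the amplitude of the first harmonic, then $\tau=\tau_{cr}+\mu_2A^2+o(A^2)$ along the branch, and the frequency is $\omega=\chi+O(A^2)$. The cycles are orbitally asymptotically stable if $\mu_2>0$ (the supercritical case), and unstable if $\mu_2<0$ (the subcritical case).

To find $\mu_2$, put $L(\omega,\tau)=\tilde d+j\omega-\omega^2e^{j\omega\tau}/a$. If $\hat u_n$ are the Fourier coefficients of the cycle, then $-L(n\omega,\tau)\hat u_n$ is the $n$th coefficient of $f(u)-\tilde du$. We have
$$L(2\chi,\tau_{cr})=-\frac{\tilde d}c(P+jQ),\qquad P=8c^2-c-4,\qquad Q=2s(4c-1).$$
With $\hat u_1=A/2$, the equations for $n=0$ and $n=2$ give, up to $o(A^2)$,
$$\hat u_0=-\frac{V''A^2}{4\tilde d},\qquad\hat u_2=\frac{cV''A^2}{8\tilde d(P+jQ)} .$$
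The equation for $n=1$ becomes
$$L(\omega,\tau)+\frac{A^2}8\Big(V'''-\frac{V''^2}{\tilde d}\Big(2-\frac c{P+jQ}\Big)\Big)=o(A^2).$$

At $(\chi,\tau_{cr})$ we have $L=0$ and
$$L_\omega=-\frac{(2c-\theta s)+j(s+\theta c)}s,\qquad\operatorname{Im}\big(L_\tau\overline{L_\omega}\big)=\frac{\chi^2(1+c^2)}{s^2}.$$
We expand $L$, multiply by $\overline{L_\omega}$, and take imaginary parts. This gives
$$\mu_2=\frac{s(s+\theta c)}{8\chi^2(1+c^2)\tilde d}\big(\Gamma V''^2-\tilde dV'''\big),$$
where
$$\Gamma=2-\frac{c\,\big(P+2(4c-1)J\big)}{16c^3-3c^2-24c+20},\qquad J=\frac{s(2c-\theta s)}{s+\theta c}.\tag{17}$$
The denominator in $\Gamma$ is $P^2+Q^2>0$.

We claim that $\Gamma>1$. Clearly $J\ge-\pi/2$, and $J\le c$ because $sc\le\theta$. If $c\ge1/4$, the numerator in $\Gamma$ is at most $16c^3-3c^2-4c$. This is smaller than the denominator by $20(1-c)$. If $c<1/4$, then $P\le-3.75$ and $2(4c-1)J\le\pi$, so the numerator is negative. This proves the claim. Also, as $a\to0$ we have $\theta\to0$ and $J\to1$, so that $\Gamma\to1$.

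**Theorem 5.** *Let $V$ be smooth near $y^*$. The Hopf bifurcation of (4) at $\tau_{cr}(\tilde d)$ is supercritical if $V'V'''<\Gamma V''^2$, and subcritical if $V'V'''>\Gamma V''^2$, with $\Gamma$ given by (17). In particular:*

- *(i) if $(\log V')''(y^*)<0$, it is supercritical for every $a>0$;*
- *(ii) if $(\log V')''(y^*)>0$, it is subcritical for all sufficiently small $a$.*

Case (i) holds for the Bando OVF at every equilibrium. Case (ii) holds for the trigonometric OVF when $|y^*-y_m|>\tilde y$, and for the Underwood OVF when $y^*>2y_m$.

In the subcritical case, take all delays slightly below $\tau_{cr}$. The uniform flow is then locally stable, but the first follower can oscillate forever, so the local bound is not exact. Since (P) implies $(\log V')''(y^*)<0$, this is consistent with Theorem 2. It shows that assumption (P) cannot simply be dropped there.

## VIII. Concluding Remarks

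Under the concavity assumption (P), the local delay bound of [1] is the exact threshold for global stability in three regimes. For $C^2$ OVFs, these include sufficiently low and sufficiently high sensitivities. When $6b^2<\gamma\tilde d$, every sensitivity is covered. Without (P), a bound on the secant slopes still gives global stability, but the local bound can fail to be exact because of a subcritical Hopf bifurcation.

### Avenues for further research

For the Bando OVF, we have not proved exactness at intermediate sensitivities when the equilibrium lies outside the band of Theorem 4. The constants $a_\pm$ are also not explicit. Theorem 5 rules out a subcritical bifurcation in the remaining range, and we conjecture that the local bound is exact there as well. Estimates that are uniform in $N$, and conditions that exclude collisions during the transient, are also left open.
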